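# Information Theoretic Asymptotics of Bayes Methods without Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback–Leibler distance between the distribution of a random sample and a Bayes mixture governs the performance of Bayes methods in density estimation, source coding and testing. Clarke and Barron expanded it through the constant term for smooth families. We obtain such an expansion for finite dimensional families which need not be smooth. We assume that the rescaled Hellinger transforms of one observation have a nondegenerate, locally uniform limit at an interior true parameter, that the prior density is continuous and positive there, and that distant parameters can be separated from the true one.

Under the same conditions the expansion may be differenced: the risk of the $n$th predictive density is $\beta/n+o(1/n)$, where $\beta$ is the coefficient of $\log n$. For piecewise smooth densities in which each jump point depends on a single coordinate, the constant term is found in closed form.

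## 1. Introduction

Suppose that data from an unknown member $P_{\theta_o}$ of a parametric family are coded or predicted with the mixture $M_n=\int P_\theta^n\,W(d\theta)$. The cost of not knowing the parameter is the Kullback–Leibler number $D_n=D(P^n_{\theta_o}\|M_n)$. For a $d$ dimensional family with Fisher information $I$ and prior density $w$, Clarke and Barron [5, Theorem 4.1] proved that

$$D_n=\frac d2\log\frac n{2\pi e}+\frac12\log\det I(\theta_o)-\log w(\theta_o)+o(1).\tag{1}$$

They assumed two derivatives of the log likelihood, square integrable envelopes, and conditions of Wald's type. The last of these are relaxed in [6], and (1) is made uniform in [7]. They also noted that (1) suggests the value $d/(2n)$ for the predictive risk $D_{n+1}-D_n$, although it gives only $o(1)$.

Less is known without smoothness. Haussler and Opper [11] obtain leading terms from the Hellinger distance. Ghosal and Samanta [9], and Ghosal [8], expand the prior average of $D_n$ when the support varies monotonically with a parameter. Berger, Bernardo and Sun [3] express one parameter reference priors as a limit, which they evaluate in some nonregular examples. For the predictive risk, Komaki [13] and Hartigan [10] give higher order expansions under stronger smoothness, Watanabe [20] treats analytic singular models, and Amari [2] treats noiseless classifiers.

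In this paper differentiability is replaced by convergence of the Hellinger transforms of one observation, after the parameter is rescaled by diagonal matrices $A_n$. The rescaled likelihood ratio then has a limit process $Z$, which need not be log Gaussian. Under the conditions listed in the abstract, and stated exactly in section 4, we show that

$$D_n=\log\frac1{w(\theta_o)\det A_n}-E\log\int Z(u)\,du+o(1)\tag{2}$$

and

$$D_{n+1}-D_n=\frac\beta n+o\Big(\frac1n\Big),\tag{3}$$

where $-\beta$ is the index of regular variation of $\det A_n$. No moments of the log likelihood are assumed. Indeed, $D(P_{\theta_o}\|P_\theta)$ may be infinite for every $\theta\ne\theta_o$. The hypotheses of [5] imply ours, so that (1) is a special case of (2), and (3) proves the value $d/(2n)$ under those hypotheses.

We also evaluate the constant for piecewise smooth families with $d_1$ ordinary parameters and $d_2$ parameters which move jumps of the density, each jump being moved by only one of them. Then (2) becomes

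$$D_n=\frac{d_1}2\log\frac n{2\pi e}+\frac12\log\det I(\theta_o)+\sum_{j=1}^{d_2}\big[\log (nJ_j(\theta_o))+\gamma-1\big]-\log w(\theta_o)+o(1).\tag{4}$$

Here $\gamma$ is Euler's constant,

$$\log J_j=\int_{-\infty}^\infty\log\big|\Psi_j(\tfrac12+it)\big|\,\omega(t)\,dt,\qquad \omega(t)=\frac{\pi}{2\cosh^2\pi t},\tag{5}$$

and $\Psi_j$ is an elementary function of the densities on the two sides of the jumps. The jumps may be interior to the support, and no monotonicity is needed. To our knowledge (4) is new, as are (2) and (3) in this generality.

Section 2 fixes notation and section 3 gives applications. The conditions and theorems are in section 4. Section 5 states three propositions, from which the theorems are deduced in section 6. The propositions are proved in the appendices.

The passage to a limiting likelihood ratio, and the idea of bounding its integral below on very small neighbourhoods, are due to Ibragimov and Has'minskii [12]. Hellinger transforms are used as in Le Cam [16]. The proof of (4) starts from a recursion for exponential functionals of Lévy processes, see Carmona, Petit and Yor [4] and Maulik and Zwart [17].

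## 2. Notation

Let $\Omega\subset\mathbf R^d$ be a Borel set, and let $p_\theta(x)$, $\theta\in\Omega$, be jointly measurable densities with respect to a sigma finite measure $\lambda$. The observations $X_1,X_2,\dots$ are independent with distribution $P_{\theta_o}$, under which probabilities and expectations are taken. Logarithms are natural, and $|u|$ is the maximum norm. For a prior probability $W$ put

$$L_n(\theta)=\prod_{i=1}^n\frac{p_\theta(X_i)}{p_{\theta_o}(X_i)},\qquad R_n(B)=\int_BL_n\,dW .$$

Thus $R_n(\Omega)$ is the ratio of the mixture density to the true density, and $D_n=-E\log R_n(\Omega)$.

Let $H^2(P,Q)=1-\int\sqrt{pq}\,d\lambda$ and $h(\theta)=H^2(P_{\theta_o},P_\theta)$. We use the standard facts that $H$ is a metric, that $H^2$ is jointly convex, and that

$$\|P^n-Q^n\|_1\le\sqrt{8nH^2(P,Q)}.\tag{6}$$

A Borel set $B$ is *$\delta$-separated* if $H^2(P_{\theta_o},\int P_\theta\,\pi(d\theta))\ge\delta$ for every probability $\pi$ on $B$.

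To describe jumps, let $x=(z,y)$ with $z$ real, let $\lambda=dz\times\nu(dy)$, and let $\theta=(\alpha,\tau)\in\mathbf R^{d_1}\times\mathbf R^{d_2}$. The variable $y$ may be absent. On an open set of parameters suppose that

$$p_\theta(z,y)=f_l(z,y\mid\theta)\quad\text{for } z_l(\theta)<z\le z_{l+1}(\theta),$$

where $-\infty=z_0<z_1<\dots<z_m<z_{m+1}=\infty$, and each $f_l\ge0$ is defined on the whole sample space. The family is *piecewise smooth* if the following hold.

(a) Each of $z_1,\dots,z_m$ is a $C^1$ function of one coordinate $\tau_{j(l)}$, with derivative $\dot z_l\ne0$.

(b) Each map $\theta\mapsto\sqrt{f_l(\cdot\mid\theta)}$ is continuously differentiable in $L^2(\lambda)$. Its gradient in $\alpha$ is denoted $\dot g_l$.

(c) Each map $(z,\theta)\mapsto f_l(z,\cdot\mid\theta)\in L^1(\nu)$ is continuous at the points where $z$ is a finite end point of the $l$th interval.

(d) The matrix $I=4\sum_l\int_{z_l<z\le z_{l+1}}\dot g_l\dot g_l^T\,d\lambda$ is positive definite, and $\Psi_j(1/2)>0$ for every $j$.

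The functions in (d) are defined, for $0<\operatorname{Re}s<1$ and with $0^s=0$, by

$$\Psi_j(s)=\sum_{l:\,j(l)=j}|\dot z_l|\int\big[(1-s)f_l^-+sf_l^+-(f_l^-)^{1-s}(f_l^+)^s\big]\,d\nu .\tag{7}$$

Here $(f_l^-,f_l^+)$ is the pair $(f_l,f_{l-1})$ evaluated at $z=z_l(\theta)$ if $\dot z_l>0$, and the reversed pair if $\dot z_l<0$. The condition $\Psi_j(1/2)>0$ says that $\tau_j$ moves at least one actual jump.

## 3. Applications

### A. *Implications for Density Estimation*

Let $\hat P_n$ be the posterior mean of $P_\theta$ after $n$ observations.

**Proposition 3.A:** Under assumptions 1 through 5 of section 4, $n\,E\,D(P_{\theta_o}\|\hat P_n)\to\beta$. For a piecewise smooth family, $\beta=d_1/2+d_2$.

**Proof:** By the chain rule the risk equals $D_{n+1}-D_n$. Apply Theorems 4.1 and 4.2. □

So a parameter which moves a jump costs twice as much as an ordinary one, whatever the size of the jump. Other values also occur. The location family of a gamma density with known shape $r\in(0,2)$ has $\beta=1/r$, see appendix D.

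For an example of (4), let a covariate $z$ have a known continuous positive density $g$ with distribution function $G$. Let $y$ be $N(\alpha_1,1)$ if $z\le\tau$ and $N(\alpha_2,1)$ otherwise, where $\alpha_1\ne\alpha_2$. Then

$$\det I=G(\tau)(1-G(\tau)),\qquad \Psi(\tfrac12+it)=g(\tau)\big[1-e^{-(\alpha_1-\alpha_2)^2(1+4t^2)/8}\big].$$

### B. *Applications to Universal Source Coding*

The redundancy of a code based on $Q$ is $D(P_\theta^n\|Q)$, apart from rounding. Put

$$\mathcal J=\sqrt{\det I}\,\prod_jJ_j,\qquad c_n=\frac{d_1}2\log\frac n{2\pi e}+d_2(\log n+\gamma-1).$$

The function $\mathcal J$ takes the place which Jeffreys' prior has in [7].

**Proposition 3.B:** Let the family be piecewise smooth and one-to-one on an open set $\Omega$, and let $K\subset\Omega$ be compact with positive volume. Then

$$\inf_Q\sup_{\theta\in K}D(P_\theta^n\|Q)=c_n+\log\int_K\mathcal J(\theta)\,d\theta+o(1).$$

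**Proof:** By Theorems 4.1 and 4.2, $\mathcal J$ is positive and continuous. Let $K'\subset\Omega$ be a compact neighbourhood of $K$. Let $V,V'$ be the integrals of $\mathcal J$ over $K,K'$, and let $M_n,M_n'$ be the mixtures for the priors proportional to $\mathcal J$ on these sets.

The family is Hellinger continuous by (a) and (b), so assumption 5 holds for the prior on $K'$. Hence $D(P^n_\theta\|M_n')=c_n+\log V'+o(1)$ uniformly on $K$. Shrinking $K'$ to $K$ gives the upper bound.

For any $Q$, the supremum is at least the average under the prior on $K$, and this average is smallest when $Q=M_n$. Since $M_n\le(V'/V)M_n'$, the average is at least $c_n+\log V+o(1)$. □

**Remark 1:** For the uniform distribution on $(z_1(\tau),z_2(\tau))$ with $0<\dot z_1<\dot z_2$, we have $\Psi(s)=[(1-s)\dot z_1+s\dot z_2]/(z_2-z_1)$. Equation (20) below gives

$$J=\frac{\dot z_2-\dot z_1}{z_2-z_1}\exp\psi\Big(\frac{\dot z_2}{\dot z_2-\dot z_1}\Big),$$

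where $\psi$ is the digamma function. This is proportional to the reference prior found for that example in [3].

**Remark 2:** Shemyakin [18] proposed priors based on the Hellinger information, which here is proportional to $\Psi(1/2)$. In general this differs from $J$, but

$$\Psi(\tfrac12)\le J\le4e^{-2\gamma}\,\Psi(\tfrac12),\qquad 4e^{-2\gamma}=1.26\ldots$$

The left side follows from $\operatorname{Re}\Psi(\frac12+it)\ge\Psi(\frac12)$ and $\int\omega=1$. For the right side, Taylor's formula gives

$$(1-s)f+sg-f^{1-s}g^s=s(1-s)\int r^{s-2}|g-fr|\,dr,$$

with $r$ ranging between $1$ and $g/f$. Hence $|\Psi(\frac12+it)|\le(1+4t^2)\Psi(\frac12)$, and (20) applies. In the example of part A, the two bounds are approached as $|\alpha_1-\alpha_2|$ tends to infinity and to zero.

### C. *An Application to Hypothesis Testing*

**Proposition 3.C:** Let assumptions 1 through 5 hold, and let $F$ be the distribution function of $\int Z(u)du$. Among randomized tests of $P_{\theta_o}$ at level $a\in(0,1)$, the smallest prior average of the type 2 error probability is

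$$w(\theta_o)\det A_n\Big[\int_0^{1-a}F^{-1}(p)\,dp+o(1)\Big].$$

**Proof:** By the Neyman–Pearson lemma, the minimum is the integral over $(0,1-a)$ of the quantile function of $R_n(\Omega)$. After division by $w(\theta_o)\det A_n$, these functions converge almost everywhere to $F^{-1}$, by Theorem 4.1. They are nonnegative and increasing, so bounded convergence applies on $(0,1-a)$. □

## 4. Statement of Conditions and of the Main Result

The true value $\theta_o$ ranges over a compact subset $K$ of the interior of $\Omega$. The set $K$ may be a single point.

**Assumption 1:** The matrix $A_n$ is diagonal. Its entries $A_{n,i}$ are positive and nonincreasing in $n$, and $A_{\lfloor cn\rfloor,i}/A_{n,i}\to c^{-\beta_i}$ for all $c>0$, where $\beta_i>0$.

Write $\beta=\sum\beta_i$, $v_n=\det A_n$, and $N_n=\theta_o+A_n[-1,1]^d$. The boxes $N_n$ decrease to $\theta_o$. Fix $\kappa>0$ such that $A_n\le2^{\kappa/d}A_{2n}$ for all $n$. Then $v_n\le2^\kappa v_{2n}$, so $1/v_n$ grows at most polynomially.

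**Assumption 2:** For every $k$ and all positive $s_0,\dots,s_k$ with sum one,

$$n\Big[1-\int\prod_{i=0}^kp_{\theta_o+A_nu_i}^{\,s_i}\,d\lambda\Big]\to\Lambda(s;u_0,\dots,u_k),\tag{8}$$

uniformly for $\theta_o\in K$ and bounded $u_i$. The limit is finite and continuous in $(\theta_o,u_0,\dots,u_k)$.

We shall see that there is then a nonnegative measurable process $Z$ whose finite dimensional distributions are determined by

$$E\prod_{i=1}^kZ(u_i)^{s_i}=e^{-\Lambda(s;0,u_1,\dots,u_k)}.\tag{9}$$

Put $Y=\int_{\mathbf R^d}Z(u)\,du$ and $\Delta(u,u')=\Lambda(\frac12,\frac12;u,u')$.

**Assumption 3:** $\Delta(0,u)>0$ for all $u\ne0$ and $\theta_o\in K$.

This replaces nonsingularity of the Fisher information.

**Assumption 4:** On a neighbourhood of $K$ the prior has a density $w$, which is positive and continuous at each point of $K$.

**Assumption 5:** For each $\eta>0$ there are $k$ and $\delta>0$ such that, for every $\theta_o\in K$, the set $\{|\theta-\theta_o|\ge\eta\}$ is covered up to a $W$-null set by $k$ sets which are $\delta$-separated.

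This is the only global condition. Since Hellinger balls are convex, it holds if $W$ is carried by a compact set on which $\theta\mapsto P_\theta$ is one-to-one and Hellinger continuous.

For $K=\{\theta_o\}$ and a separable metric sample space, it also holds under the soundness condition of [6], that $P_\theta\to P_{\theta_o}$ weakly only if $\theta\to\theta_o$. Indeed, the complement of a basic weak neighbourhood is a finite union of sets $\{Q:\int\phi\,d(Q-P_{\theta_o})\ge c\}$, with $\phi$ bounded and $c>0$. These sets are convex and bounded away from $P_{\theta_o}$.

**Theorem 4.1:** Under assumptions 1 through 4, $\log Y$ is integrable and $E\log Y$ is continuous on $K$. If assumption 5 also holds, then uniformly for $\theta_o\in K$,

$$D_n=\log\frac1{v_nw(\theta_o)}-E\log Y+o(1),\qquad D_{n+1}-D_n=\frac\beta n+o\Big(\frac1n\Big).\tag{10}$$

Moreover, for each $\theta_o$, $R_n(\Omega)/(v_nw(\theta_o))\to Y$ in distribution, so that

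$$\log R_n(\Omega)+D_n\to\log Y-E\log Y\quad\text{in distribution.}$$

Without assumption 5, both parts of (10) hold with $D_n+e_n$ in place of $D_n$. Here $e_n=-E\log W(N_t\mid X_1,\dots,X_n)$, and $t$ is any sufficiently large fixed power of two. Thus, under assumptions 1 through 4, the expansion (2) holds if and only if $e_n\to0$.

**Theorem 4.2:** Suppose that one of the following holds.

(i) $K=\{\theta_o\}$, and $\theta\mapsto\sqrt{p_\theta}$ is differentiable in $L^2(\lambda)$ at $\theta_o$ with nonsingular Fisher information $I$. In this case put $d_1=d$ and $d_2=0$.

(ii) The family is piecewise smooth near $K$.

Then assumptions 1 through 3 hold, with scale $n^{-1/2}$ for $\alpha$ and $n^{-1}$ for $\tau$, and

$$-E\log Y=\frac12\log\det\frac{I}{2\pi e}+\sum_{j=1}^{d_2}(\log J_j+\gamma-1).$$

Consequently (4) holds under assumptions 4 and 5.

The proofs are given in section 6.

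**Remark:** The theorem of Clarke and Barron [5] is contained in case (i). Let $S$ be the score. We take their assumptions together with the identities $ES=0$ and $ESS^T=I=-E\nabla^2\log p_{\theta_o}$, which their proof uses.

First, their Wald conditions give a finite cover of $\{|\theta-\theta_o|\ge\eta\}$ by sets $B$ with $E\log\sup_B(p_\theta/p_{\theta_o})<0$, as in the proof of their Lemma C.1. Such a supremum is at most $1-c$, for some $c>0$, on a set of positive probability. Every mixture over $B$ obeys the same bound there. So $B$ is separated, and assumption 5 holds.

Second, put $\phi(y)=y-1-\log y$ and $\ell=p_\theta/p_{\theta_o}$, where $\theta=\theta_o+\epsilon a_\epsilon$ and $a_\epsilon\to a$ as $\epsilon\to0$. Then

$$\|\sqrt{p_\theta}-\sqrt{p_{\theta_o}}\|_2^2=-E\log\ell-2E\phi(\sqrt\ell).$$

Use Taylor's theorem and their envelope condition on the first term, and Fatou's lemma on the second. After division by $\epsilon^2$, the limit superior is at most $\frac12a^TIa-\frac14a^TIa=\frac14a^TIa$. On $\{p_{\theta_o}>0\}$ the difference quotients converge pointwise to $\frac12a^TS\sqrt{p_{\theta_o}}$, which has exactly this squared norm. They therefore converge in $L^2(\lambda)$, which is (i).

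## 5. Two Approximations and an Identity

Fix a sufficiently large power of two $t_o$, and put $N=N_{t_o}$. Let $Y_n=R_n(N)/v_n$, let $\pi_n$ be the posterior conditioned on $N$, and let $q_n=\int p_\theta\,\pi_n(d\theta)$. Throughout, $n\ge t_o$. The letters $C$ and $c$ denote positive constants which do not depend on $n$ or on $\theta_o\in K$.

The first proposition approximates the local part of the mixture.

**Proposition 5.1:** Under assumptions 1 through 4 there is $\varepsilon\in(0,\frac12]$ for which the following hold.

(i) $EY_n^{1/2}+EY_n^{-\varepsilon}+E\int(nh)^2d\pi_n\le C$.

(ii) For every Borel set $B$, $\;E[R_n(B)/R_n(N)]^{\varepsilon/2}\le C\big(E[R_n(B)/v_n]^{1/2}\big)^\varepsilon$.

(iii) The process $Z$ exists, and $Y_n\to w(\theta_o)Y$ in distribution. This remains true if the true value at sample size $n$ is a point of $K$ which tends to $\theta_o$.

**Proof:** See appendix A.

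The second shows that the predictive density changes slowly with $n$, and is rarely much smaller than the true density.

**Proposition 5.2:** Under assumptions 1 through 4, for $n'\ge n$ and $0<\delta\le1/8$,

$$nEH^2(q_n,q_{n'})\le C\Big(\frac{n'-n}n\Big)^{1/4},\qquad nE\log^+\frac{\delta\,p_{\theta_o}(X_{n+1})}{q_n(X_{n+1})}\le C\delta^{c}.$$

**Proof:** See appendix B.

For the identity, let $f,g\ge0$ be $\nu$-integrable and not almost everywhere equal. Put

$$\Psi(s)=\int[(1-s)f+sg-f^{1-s}g^s]\,d\nu .$$

Let $(T_i,y_i)$ be the points of a Poisson process with intensity $db\times f\,d\nu$, $b>0$, and define

$$\zeta(b)=e^{\,b\int(f-g)d\nu}\prod_{T_i\le b}\frac{g(y_i)}{f(y_i)},\qquad U=\int_0^\infty\zeta(b)\,db .$$

Define $\tilde\zeta$ and $\tilde U$ independently, with $f$ and $g$ exchanged. The exponential formula for Poisson processes gives, for $0<\operatorname{Re}s<1$,

$$E\zeta(b)^s=e^{-b\Psi(s)},\qquad E\tilde\zeta(b)^s=e^{-b\Psi(1-s)}.\tag{11}$$

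**Proposition 5.3:** $\displaystyle E\log(U+\tilde U)=1-\gamma-\int\log|\Psi(\tfrac12+it)|\,\omega(t)\,dt .$

**Proof:** See appendix C.

## 6. Proof of the Main Theorems

**Proof of Theorem 4.1:** Put $\tilde D_n=-E\log R_n(N)$. The posterior probability of $N$ is $R_n(N)/R_n(\Omega)$, so

$$D_n+e_n=\tilde D_n=\log(1/v_n)-E\log Y_n .$$

All these terms are finite, by Proposition 5.1(i) and $ER_n(\Omega)\le1$. The same proposition shows that $\log Y_n$ is uniformly integrable. By part (iii), $\log Y$ is integrable and

$$\tilde D_n-\log(1/v_n)\to-\log w(\theta_o)-E\log Y.\tag{12}$$

This holds along every convergent sequence of true values in $K$. Hence the limit is continuous and the convergence is uniform.

We next difference (12). Since $R_{n+1}(N)/R_n(N)=q_n(X_{n+1})/p_{\theta_o}(X_{n+1})$,

$$r_n:=\tilde D_{n+1}-\tilde D_n=E\,D(p_{\theta_o}\|q_n).$$

Write $p=p_{\theta_o}$ and $\phi(y)=y-1-\log y$. For any density $q$,

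$$D(p\|q)=\int_{p>0}p\,\phi(q/p)\,d\lambda+\int_{p=0}q\,d\lambda .$$

Define $F_\delta(q)=[p\,\phi(\max(q/p,\delta))]^{1/2}$ where $p>0$, and $F_\delta(q)=\sqrt q$ where $p=0$. The function $\phi(z^2)^{1/2}$ is Lipschitz on $[\sqrt\delta,\infty)$: it is smooth except at $z=1$, where it has finite one sided derivatives, and its derivative tends to one at infinity. Therefore

$$|F_\delta(q)-F_\delta(q')|\le C_\delta|\sqrt q-\sqrt{q'}| .$$

Also, $0\le\phi(y)-\phi(\delta)\le\log(\delta/y)$ for $y<\delta$. The second bound of Proposition 5.2 thus gives

$$0\le r_n-E\int F_\delta(q_n)^2\,d\lambda\le C\delta^c/n .$$

Apply the triangle inequality for the norm $(E\int(\cdot)^2d\lambda)^{1/2}$, and then the first bound of Proposition 5.2. For $n\le n'\le(1+\eta)n$ we obtain

$$|\sqrt{nr_{n'}}-\sqrt{nr_n}|\le C\delta^{c/2}+CC_\delta\,\eta^{1/8}.\tag{13}$$

Let $n_1=\lfloor(1+\eta)n\rfloor$. By (12) and assumption 1, the average of $nr_{n'}$ over $n\le n'<n_1$ satisfies

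$$\frac n{n_1-n}(\tilde D_{n_1}-\tilde D_n)\to\frac{\beta\log(1+\eta)}\eta ,$$

uniformly on $K$. The square root of this average differs from $\sqrt{nr_n}$ by at most the right side of (13). Letting $n\to\infty$, then $\eta\to0$, and then $\delta\to0$, we get $nr_n\to\beta$ uniformly. This proves the statements about $D_n+e_n$.

Now add assumption 5. Lemma A.1 gives $ER_n(N^c)^{1/2}\le Ce^{-cn}$. Since $\log(1+x)\le(2/\varepsilon)x^{\varepsilon/2}$, Proposition 5.1(ii) yields

$$0\le e_n=E\log\Big(1+\frac{R_n(N^c)}{R_n(N)}\Big)\le C\big(v_n^{-1/2}e^{-cn}\big)^\varepsilon .$$

This is exponentially small, so (10) follows. It also follows that $R_n(\Omega)/R_n(N)\to1$ in probability, and Proposition 5.1(iii) gives the convergence in distribution. □

**Proof of Theorem 4.2:** Write $u_i=(a_i,b_i)$, $\bar a=\sum s_ia_i$, and $\sigma_j(r)=\sum_is_i1\{b_{ij}>r\}$. Lemma D.1 shows that assumption 2 holds with

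$$\Lambda=\frac12\sum_is_i(a_i-\bar a)^TI(a_i-\bar a)+\sum_{j=1}^{d_2}\int_{0<\sigma_j(r)<1}\Psi_j(\sigma_j(r))\,dr.\tag{14}$$

In particular $\Delta(0,(a,b))=a^TIa/8+\sum_j|b_j|\Psi_j(\frac12)$, which gives assumption 3.

Each $\Psi_j$ has the form required in Proposition 5.3, on a disjoint union of copies of the $y$ space carrying the measures $|\dot z_l|\nu$. Take corresponding processes $\zeta_j,\tilde\zeta_j$ and a standard normal vector $\xi$, all independent. For $b>0$ set $\zeta_j(-b)=\tilde\zeta_j(b)$. We claim that (9) is satisfied by

$$Z(a,b)=\exp\big(a^TI^{1/2}\xi-\tfrac12a^TIa\big)\prod_j\zeta_j(b_j).$$

The normal factor gives the first term of (14). To treat $\prod_i\zeta_j(b_{ij})^{s_i}$, split $\zeta_j$ into its independent multiplicative increments between consecutive values of $b_{ij}$, among which is $b_{0j}=0$. An increment located at $r>0$ carries the exponent $\sigma_j(r)$, and one located at $r<0$ carries the exponent $1-\sigma_j(r)$. So (11) gives the second term, and the claim is proved.

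Integrating over $(a,b)$, we find

$$\log Y=\tfrac12\xi^T\xi+\tfrac12\log\det(2\pi I^{-1})+\sum_j\log(U_j+\tilde U_j).$$

Take expectations and apply Proposition 5.3. When $d_2=0$, this representation also recovers the limit law $(\chi^2_d-d)/2$ of [5]. □

## Appendix A

Here we prove Proposition 5.1. The first lemma goes back to Le Cam [15], and the sequential proof is that of Walker [19].

**Lemma A.1:** If $B$ is $\delta$-separated, then $ER_n(B)^{1/2}\le W(B)^{1/2}e^{-n\delta}$.

**Proof:** If $R_i(B)=0$, then $R_{i+1}(B)=0$. Otherwise $R_{i+1}(B)/R_i(B)=q(X_{i+1})/p_{\theta_o}(X_{i+1})$, where $q$ is a mixture over $B$ determined by the first $i$ observations. The conditional mean of the square root of this ratio is at most $1-\delta$. Iterate. □

**Lemma A.2:** For any probability $\pi$ on $\Omega$ and any $n\ge1$,

$$P\Big\{\int L_n\,d\pi<\tfrac14\Big\}\le8n\int h\,d\pi .$$

**Proof:** We have $E(\sqrt{L_n}-1)^2\le2-2(1-h)^n\le2nh$. On the event in question, the triangle inequality in $L^2(\pi)$ gives $\int(\sqrt{L_n}-1)^2d\pi>\frac14$. Apply Markov's inequality. □

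**Proof of Proposition 5.1:** By assumptions 2 and 4, we may take $t_o$ so large that, for all integers $t\ge t_o$,

$$cv_t\le W(N_t)\le Cv_t,\qquad h\le C_o/t\ \text{ on }N_t.\tag{15}$$

For powers of two $t\ge t_o$, let $S_t=N_t\setminus N_{2t}$. This shell lies in $\theta_o+A_tT$, where $T=\{2^{-\kappa/d}\le|u|\le1\}$. By compactness there is $\delta>0$ with $\Delta(0,u)\ge5\delta$ for $u\in T$ and $\theta_o\in K$. Since $\Delta$ is continuous and vanishes on the diagonal, $T$ has a finite Borel partition such that $\Delta(u,u')\le\delta/2$ within each cell, for all $\theta_o\in K$.

Increase $t_o$ so that, for $t\ge t_o$, the error in approximating $tH^2$ by $\Delta$ on the unit cube is at most $\delta/2$. The image of each cell then lies in a Hellinger ball of radius $\sqrt{\delta/t}$, whose centre is at least $2\sqrt{\delta/t}$ from $P_{\theta_o}$. By convexity, the image is $(\delta/t)$-separated.

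If $x=n/t\ge1$, then $v_t\le(2x)^\kappa v_n$. Lemma A.1 and subadditivity of the square root give

$$E[R_n(S_t)/v_n]^{1/2}\le Cx^{\kappa/2}e^{-\delta x}.\tag{16}$$

The set $N$ is covered by $N_n$ and the shells with $t<n$. The corresponding values of $x$ form a geometric progression, and $ER_n(N_n)\le Cv_n$. Summing, we get $EY_n^{1/2}\le C$.

For the lower tail, apply Lemma A.2 to $W(\cdot\mid N_{2^jn})$. By (15) and $v_{2^jn}\ge2^{-j\kappa}v_n$,

$$P\{R_n(N_{2^jn})<c\,2^{-j\kappa}v_n\}\le C2^{-j},\qquad j=0,1,\dots\tag{17}$$

Hence $P\{Y_n<y\}\le Cy^{1/\kappa}$, and $EY_n^{-\varepsilon}\le C$ for $\varepsilon=\min(\frac12,\frac1{2\kappa})$.

By the Cauchy–Schwarz inequality, the left side of (ii) is at most

$$\big(E[R_n(B)/v_n]^\varepsilon\big)^{1/2}\big(EY_n^{-\varepsilon}\big)^{1/2},$$

and Jensen's inequality completes (ii). Since $\pi_n(S_t)\le\pi_n(S_t)^{\varepsilon/2}$, part (ii) and (16) give $E\pi_n(S_t)\le C(x^{\kappa/2}e^{-\delta x})^\varepsilon$. We have $nh\le C_ox$ on $S_t$ and $nh\le C_o$ on $N_n$, so another summation completes (i).

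For (iii), let $Z_n(u)=L_n(\theta_o+A_nu)$. The argument is unchanged if the centre moves with $n$, because of the uniformity and continuity in assumptions 2 and 4. By independence and (8), $E\prod_{i=1}^kZ_n(u_i)^{s_i}$ tends to the right side of (9). Since $EZ_n(u)\le1$ and $s_1+\dots+s_k<1$, the vectors $(Z_n(u_i))$ are tight and these products are uniformly integrable. Every subsequential limit $(z_i)$ therefore has the moments (9), for every subset of its coordinates.

These moments determine the law. For a given subset, they are the Laplace transform, on an open set, of the law of $(\log z_i)$ restricted to the event that those coordinates are positive. So they determine $E\prod\phi_i(z_i)$ over that subset, for bounded Borel $\phi_i$ vanishing at zero. The general case follows by writing $\phi_i=\phi_i(0)+(\phi_i-\phi_i(0))$.

Thus the finite dimensional distributions of $Z_n$ converge to those of a process $Z$. By (6) and Fatou's lemma,

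$$E|Z_n(u)-Z_n(u')|\le\sqrt{8\Delta(u,u')+o(1)},\qquad E|Z(u)-Z(u')|\le\sqrt{8\Delta(u,u')},$$

uniformly on bounded sets. In particular $Z$ is continuous in probability, and has a measurable version.

Let $Q_i=\{|u|\le2^{i\kappa/d}\}$. The last two bounds show that the integrals of $Z_n$ and $Z$ over $Q_i$ are approximated in mean by Riemann sums on a common fine grid. Consequently

$$\frac{R_n(\theta_o+A_nQ_i)}{v_n}=\int_{Q_i}Z_n(u)\,w(\theta_o+A_nu)\,du\to w(\theta_o)\int_{Q_i}Z(u)\,du$$

in distribution. For large $n$ the set $\theta_o+A_nQ_i$ lies in $N$, so (i), Fatou's lemma and monotone convergence give $EY^{1/2}<\infty$.

The same set contains $N_t$ whenever $t\ge2^{-i}n$. The rest of $N$ is therefore covered by shells with $x>2^i$. By (16), its contribution to $Y_n$ tends to zero in probability as $i\to\infty$, uniformly in $n$. This proves (iii). □

## Appendix B

**Proof of Proposition 5.2:** Write $\pi_n=\mu+a\sigma$ and $\pi_{n'}=\mu+a\sigma'$, where $\mu=\pi_n\wedge\pi_{n'}$ and $\sigma,\sigma'$ are probabilities. Convexity, and the triangle inequality through $P_{\theta_o}$, give

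$$H^2(q_n,q_{n'})\le aH^2\Big(\int P_\theta\,d\sigma,\int P_\theta\,d\sigma'\Big)\le2\int h\,d|\pi_n-\pi_{n'}| .$$

By the Cauchy–Schwarz inequality and Proposition 5.1(i),

$$nEH^2(q_n,q_{n'})\le C\big(E\|\pi_n-\pi_{n'}\|_1\big)^{1/2}.$$

Let $L'$ be the likelihood ratio of observations $n+1,\dots,n'$. Then $d\pi_{n'}/d\pi_n=L'/\int L'd\pi_n$, so that $\|\pi_n-\pi_{n'}\|_1\le2\int|L'-1|\,d\pi_n$. Condition on the first $n$ observations and use (6). This gives

$$E\|\pi_n-\pi_{n'}\|_1\le2E\int\sqrt{8(n'-n)h}\,d\pi_n\le C\Big(\frac{n'-n}n\Big)^{1/2},$$

which proves the first bound.

For the second, fix $0<y\le1/8$, and let $\rho$ be the least number such that $\pi_n\{h\le\rho\}\ge4y$. Apply Lemma A.2 conditionally, with the single observation $X_{n+1}$ and the measure $\pi_n(\cdot\mid h\le\rho)$. We obtain

$$P\{q_n(X_{n+1})<y\,p_{\theta_o}(X_{n+1})\}\le8E\rho .$$

Since $\pi_n\{h\ge\rho\}\ge\frac12$, we have $\rho\le2\int h\,d\pi_n$, and so $E(n\rho)^2\le C$.

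Choose $j\ge0$ with $2^j\le y^{-1/(\kappa+2)}<2^{j+1}$. If $n\rho>C_o2^{-j}$, then $\pi_n(N_{2^jn})<4y$ by (15). In that case either the event in (17) occurs, or $Y_n>c2^{-j\kappa}/(4y)$. Hence

$$P\{n\rho>C_o2^{-j}\}\le C2^{-j}+C(2^{j\kappa}y)^{1/2}\le Cy^{1/(\kappa+2)}.$$

The Cauchy–Schwarz inequality now gives $nE\rho\le Cy^{1/(2\kappa+4)}$. Finally, apply $E\log^+(\delta/V)=\int_0^\delta P\{V<y\}\,dy/y$ to $V=q_n(X_{n+1})/p_{\theta_o}(X_{n+1})$. □

## Appendix C

We first show that $U/(U+\tilde U)$ is uniformly distributed. Identities of this kind for exponential functionals appear in Alili et al. [1], and the periodicity argument resembles one of Kuznetsov and Pardo [14]. We include all the steps.

**Proof of Proposition 5.3:** On $0<\operatorname{Re}s<1$ we have $\operatorname{Re}\Psi(s)\ge\Psi(\operatorname{Re}s)>0$. Also $U>0$ almost surely, and $E\zeta(b)\le1$. Split the integral defining $U$ into unit intervals. Subadditivity, independence and Jensen's inequality give, for real $0<s<1$,

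$$EU^s\le\sum_{k\ge0}e^{-k\Psi(s)}<\infty .$$

We have $\int_b^\infty\zeta=\zeta(b)U_b$, where $U_b$ is formed from the shifted Poisson process. Thus $U_b$ is independent of $\zeta(b)$ and distributed as $U$. Differentiating $(\int_b^\infty\zeta)^s$ on the interval where $\zeta>0$, we obtain

$$U^s=s\int_0^\infty\zeta(b)^sU_b^{\,s-1}\,db .$$

Put $\mathcal M(s)=EU^s$ and $\tilde{\mathcal M}(s)=E\tilde U^s$. Tonelli's theorem and (11), and the same argument for $\tilde U$, give

$$\mathcal M(s)=\frac s{\Psi(s)}\mathcal M(s-1),\qquad\tilde{\mathcal M}(1-s)=\frac{1-s}{\Psi(s)}\tilde{\mathcal M}(-s).\tag{18}$$

In particular both transforms are finite on $(-1,1)$. They are therefore analytic on $|\operatorname{Re}s|<1$ and bounded on closed substrips, and (18) extends to $0<\operatorname{Re}s<1$.

Let

$$G(s)=\mathcal M(s)\tilde{\mathcal M}(-s)\frac{\sin\pi s}{\pi s}.$$

By (18), $G(s)=G(s-1)$ on $0<\operatorname{Re}s<1$. So $G$ extends to an entire function of period one, with $|G(s)|\le Ce^{\pi|\operatorname{Im}s|}$. Its $k$th Fourier coefficient, computed on the line $\operatorname{Im}s=t$, has modulus at most $Ce^{\pi|t|+2\pi kt}$ for every real $t$. It therefore vanishes if $k\ne0$, and $G\equiv G(0)=1$. That is,

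$$E(U/\tilde U)^s=\frac{\pi s}{\sin\pi s}.$$

This is the Mellin transform of $V/(1-V)$ for $V$ uniform on $(0,1)$. Hence $U/(U+\tilde U)$ is uniform, and

$$E\log(U+\tilde U)=1+E\log U .$$

The identity $G\equiv1$ also shows that $\mathcal M$ has no zeros in the strip, and that $ce^{-\pi|\operatorname{Im}s|}\le|\mathcal M(s)|\le C$ for $|\operatorname{Re}s|\le\frac34$. Thus $\varphi=\log\mathcal M$ is analytic, with real part $O(1+|\operatorname{Im}s|)$ on that substrip. By the gradient estimate for harmonic functions, $\varphi'$, and hence $\varphi$, grows at most polynomially on $|\operatorname{Re}s|\le\frac12$.

Integrate $\varphi(s)\pi^2/\sin^2\pi s$ around the boundary of this last strip. The only pole is at zero, with residue $\varphi'(0)$, and $\sin^2\pi s=\cosh^2\pi t$ at $s=\pm\frac12+it$. Therefore

$$\varphi'(0)=\int\big[\varphi(\tfrac12+it)-\varphi(-\tfrac12+it)\big]\,\omega(t)\,dt.\tag{19}$$

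The same formula applies to $\log\Gamma(1+x+s)$ for $x\ge0$, and gives

$$\int\log|x+\tfrac12+it|\,\omega(t)\,dt=\psi(1+x),\qquad\psi(1)=-\gamma.\tag{20}$$

Take real parts in (19), and use (18) and (20). We conclude that

$$E\log U=\varphi'(0)=-\gamma-\int\log|\Psi(\tfrac12+it)|\,\omega(t)\,dt.\qquad\square$$

## Appendix D

Here we verify assumption 2 for the families used above. For $r_i\ge0$ let

$$\Phi(r_0,\dots,r_k)=\sum s_ir_i^2-\prod r_i^{2s_i}.$$

The left side of (8) is $n\int\Phi\,d\lambda$, with $\Phi$ evaluated at the root densities. Taylor's theorem gives

$$\Phi(1+\epsilon\xi_0,\dots,1+\epsilon\xi_k)=2\epsilon^2\sum s_i(\xi_i-\bar\xi)^2+O(\epsilon^3),\qquad\bar\xi=\sum s_i\xi_i,\tag{21}$$

uniformly for bounded $\xi$. Moreover,

$$0\le\Phi(r)\le C\max_{i,j}|r_i-r_j|^2.\tag{22}$$

To see (22), assume by homogeneity that $\max r_i=1$. Use Taylor's theorem if $\min r_i\ge\frac12$, and $\Phi\le1$ otherwise.

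For assumption 2 it is enough to prove (8) along arbitrary convergent sequences $\theta_{o,n}\to\theta_o$ in $K$ and $u_{i,n}\to u_i$. This implies both the uniformity and the continuity.

**Lemma D.1:** In either case of Theorem 4.2, assumption 2 holds with the limit (14).

**Proof:** Choose $B$ larger than all the numbers $|\dot z_lb_{i,j(l)}|$, and remove the strips $|z-z_l(\theta_{o,n})|\le B/n$. For large $n$, on each remaining region all $k+1$ densities use the same piece $f_l$. By (b), their roots there are $g_n+\xi_{i,n}/\sqrt n$, where in $L^2(\lambda)$

$$g_n\to g=\sqrt{f_l(\cdot\mid\theta_o)},\qquad\xi_{i,n}\to a_i^T\dot g_l .$$

The derivative $\dot g_l$ vanishes almost everywhere on $\{g=0\}$, because the roots are nonnegative and $\theta_o$ is interior.

Every subsequence has a further one along which these limits hold almost everywhere. Then $n\Phi\to2\sum s_i((a_i-\bar a)^T\dot g_l)^2$, by (21) and homogeneity where $g>0$, and by (22) where $g=0$. Also $n\Phi\le C\sum\xi_{i,n}^2$, and this bound converges in $L^1(\lambda)$. Dominated convergence gives the first term of (14). In case (i) there are no strips and the centre is fixed, so this argument needs only differentiability at $\theta_o$ and completes the proof.

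In the $l$th strip put $z=z_l(\theta_{o,n})+\dot z_lr/n$, and write $j=j(l)$. For almost every $r$ and all large $n$, the $i$th density uses the piece corresponding to $f_l^+$ if $b_{ij}>r$, and that corresponding to $f_l^-$ otherwise. By (c) it converges to that function in $L^1(\nu)$, with norm bounded over the strip.

By Hölder's inequality, $\int\Phi\,d\nu$ is continuous under this convergence. So it tends to the integral in (7) at $s=\sigma_j(r)$, or to zero if $\sigma_j(r)$ is $0$ or $1$. The substitution supplies the factor $|\dot z_l|/n$. Bounded convergence and summation over $l$ give the second term of (14). □

**Lemma D.2:** The gamma location family of shape $r\in(0,2)$ satisfies assumptions 1, 2, 3 and 5, with $K=\{\theta_o\}$ and $A_n=n^{-1/r}$.

**Proof:** Put $x=\theta_o+A_nz$. The measure $n\,p_{\theta_o+A_nu}(x)\,dx$ has density

$$1\{z>u\}\,(z-u)^{r-1}e^{-A_n(z-u)}/\Gamma(r)$$

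in $z$. Along $u_n\to u$ these densities converge in $L^1$ on every half line $z\le B$, so the integral of $\Phi$ over that half line converges.

For $z>B$, with $B$ large, any two of the roots differ by at most $Cz^{(r-1)/2}e^{-A_nz/2}(z^{-1}+A_n)$. By (22) this region contributes at most $C(B^{r-2}+A_n^{2-r})$. Letting $n$ and then $B$ tend to infinity proves assumption 2.

The limiting densities are distinct for distinct $u$, which gives assumption 3. A location family is sound, which gives assumption 5. □
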